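# ONE SCALE, ARBITRARY TURNS: SHARP CONVEX LOSS RATES FOR SCALE-PRESERVING PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Position-Aware Preconditioning (PA) modifies the turning part of an update and leaves its scale part alone. We show that this choice controls the loss rate of variable preconditioning on smooth convex problems. With exact gradients, consider any method that makes sufficient descent and changes the weight norm as a gradient step would. Up to an initialization term, its loss is at most a running average of the problem's ridge-regularized optimal values, however it turns the weights. Consequently, scale-preserving preconditioners with spectrum in a fixed interval $[p,1]$ attain a rate $O(T^{-\beta})$, $\beta<1$, on exactly the same problems as gradient descent. At $\beta=1$ a logarithm appears: the additive gradient form of PA has dimension-free worst-case loss $\Theta(\log T/T)$ for every $p<1$. We also define a leak $\chi\ge1$, which equals one precisely when scale is preserved. The worst-case loss exponent is $1/\chi$ for exact gradients in the small-step limit. For noisy gradients and preconditioners chosen before each sample, it is $1/(1+2\chi)$ under the best deterministic schedule. At fixed leak, neither exponent depends on the condition number of the preconditioner.

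## 1 INTRODUCTION

An optimizer can change a weight vector by rescaling it or by turning it. Anonymous (2026) use this distinction to design PA for rotary positional embeddings (RoPE). PA splits the query and key matrices into two-dimensional cells and damps the turn of each cell by a frequency-dependent factor. It reaches a given pretraining loss in 13–27% fewer updates.

These measurements concern the loss, while the accompanying theorem bounds the smallest gradient norm. That theorem holds for a reason shared by all uniformly positive definite preconditioners, so it does not explain why the scale should be the protected component. The gap remains even for convex losses. The classical analysis tracks the distance to a minimizer, and a changing metric can increase that distance.

Three issues follow. First, does preserving the scale give a loss guarantee that bounded eigenvalues alone cannot? Second, what is the exact loss rate of PA? Third, how much survives when scale and turn are coupled, or when gradients are noisy?

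**Contribution.** We resolve these issues for smooth convex losses, without assuming bounded iterates or a slowly changing preconditioner.

First, we show that *one scalar condition on the weight norm*, together with sufficient descent, bounds the entire learning curve (Theorem 2.1). The result holds in every norm. It implies that bounded scale-preserving preconditioning can neither improve nor worsen a power-law exponent below one (Corollary 2.2).

Second, we determine the worst-case loss of the additive gradient form of PA to be $\Theta(\log T/T)$ (Theorem 3.1). The lower bound uses the actual PA rule with one damped cell, and also covers its finite rotation map.

Third, we show that the scale condition is necessary. A leak $\chi>1$ preserves every exponent below $1/\chi$ when steps are small enough. It can destroy every larger exponent, even with diagonal preconditioners (Theorem 4.1).

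Finally, we obtain the exact last-iterate exponent $1/(1+2\chi)$ under gradient noise, for preconditioners chosen before the current sample (Theorem 4.2).

The lower bounds allow the dimension to grow with the horizon. We make no claim about nonconvex Transformer training or about PA applied on top of AdamW or Muon.

### 1.1 Related Work

**Variable preconditioning.** Standard convex loss bounds require monotone or summably varying metrics (Duchi et al., 2011; Combettes & Vũ, 2013; Reddi et al., 2018), or they depend on the radius of a sublevel set (Nesterov, 2012). Sharp linear rates are known under strong convexity (Knyazev & Lashuk, 2007; Uschmajew & Vandereycken, 2021). Without strong convexity, Vernimmen & Glineur (2025) bound gradient norms under relative gradient errors. Our bounds concern the loss and allow unbounded sublevel sets.

**Norm control.** Growth of the iterate norm also governs the rate of greedy approximation (DeVore & Temlyakov, 1996; Klusowski & Siegel, 2023). The closest antecedent of our scale rule is the rescaled greedy algorithm, which adds a line search over the scale (Gao & Petrova, 2019). Weight decay controls normalized updates by fixing a radius in advance (Xie & Li, 2024; Pethick et al., 2025). Our rule needs neither a line search nor a radius. Separate radial and angular rates also appear in Chizat (2022).

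**Proof techniques.** Our potential modifies the usual one for gradient descent (Bansal & Gupta, 2019) by measuring distance to the origin. Fitting a convex function to a prescribed trajectory follows Taylor et al. (2017), Durand-Cartagena & Lemenant (2019), and Bolte & Pauwels (2022).

## 2 A Loss Guarantee from the Scale Alone

We start with the first issue of Sec. 1 and isolate the property of PA that controls the loss.

**Setting.** Throughout, $f$ is convex and $L$-smooth with $\inf f=0$. The infimum need not be attained. Unless stated otherwise, the space is a real Hilbert space. Write $F_t=f(x_t)$ and $g_t=\nabla f(x_t)$. For a fixed $p\in(0,1)$, a *preconditioned run* is

$$x_{t+1}=x_t-\eta P_tg_t,\qquad pI\preceq P_t\preceq I,\qquad 0<\eta\le 1/L. \tag{1}$$

The symmetric operators $P_t$ may depend arbitrarily on the history. The run is *scale-preserving* if $P_tx_t=s_tx_t$ for some $s_t\in[p,1]$ at every step. An *instance of radius $R$* is a finite-dimensional problem with a minimizer $x^\star$ and $\|x_0\|,\|x^\star\|\le R$.

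We describe the difficulty of a problem by its *ridge curve* and the running average of that curve:

$$M(\tau)=\inf_u\Big\{f(u)+\frac{\|u\|^2}{2\tau}\Big\},\qquad \overline M(\tau)=\frac1\tau\int_0^\tau M(a)\,da. \tag{2}$$

Both are nonincreasing and at most $f(0)$. Gradient descent from the origin satisfies the classical bound $F_T\le M(\eta T)$.

**The scale rule.** Our first result applies to any sequence, in any norm with dual norm $\|\cdot\|_*$, that satisfies

$$F_{t+1}\le F_t-\tfrac{p\eta}{2}\|g_t\|_*^2, \tag{D}$$

$$\|x_{t+1}\|^2\le\|x_t\|^2-2\eta s_t\langle g_t,x_t\rangle+K(F_t-F_{t+1}). \tag{S}$$

Condition (D) asks for a fixed fraction of the decrease guaranteed by a gradient step. Condition (S) says that the norm grows no faster than under a gradient step, up to a summable error. The direction of $x_{t+1}$ is otherwise free.

**Theorem 2.1 (The scale rule bounds the learning curve).** *Suppose (D) and (S) hold at every step, with $p,\eta>0$, $K\ge0$ and $s_t\in(0,1]$. Put $A_T=\eta\sum_{t<T}s_t$. Then for every $T\ge1$,*

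$$F_T+\frac{\|x_T\|^2}{2A_T}\le\overline M(pA_T)+\frac{\|x_0\|^2+KF_0}{2A_T}. \tag{3}$$

*Every scale-preserving run satisfies (D) and (S) with $K=2\eta$.*

The proof is in Appendix A.1. The left side of Eq. (3) is itself a ridge objective, so the theorem controls the weight norm along with the loss. The price of arbitrary turns is that the ridge curve is replaced by its average. Averaging leaves slow power laws unchanged.

**Corollary 2.2 (Scaling exponents do not depend on the turns).** *Fix $f$, a scale-preserving run on $f$, and $\beta\in(0,1)$. The following are equivalent:*

1. *The run has $F_T=O(T^{-\beta})$.*
2. *Gradient descent with a constant step in $(0,1/L]$ has loss $O(T^{-\beta})$.*
3. *$M(\tau)=O(\tau^{-\beta})$.*

This statement concerns each individual problem. In this regime, a method such as PA may save a constant fraction of the updates, but it cannot change the exponent.

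## 3 From the Scale Rule to Optimizers

Sec. 2 leaves out the endpoint $\beta=1$, which is the guarantee for gradient descent when a minimizer exists. We now settle that endpoint for PA and then impose the rule on other methods.

### 3.1 The Exact Loss Rate of PA

For a cell $w\in\mathbb R^2\setminus\{0\}$, let $e_r=w/\|w\|$ and let $e_\phi$ be its rotation by $90^\circ$. PA uses the block

$$P(w)=e_re_r^\top+p_i\,e_\phi e_\phi^\top,\qquad p_i\in[p,1], \tag{4}$$

and the identity on all other parameters, including zero cells. *Additive PA* is Eq. (1) with this operator. *Finite PA* instead replaces each cell by

$$\Big(1-\frac{\eta\langle g,e_r\rangle}{\|w\|}\Big)\,\mathrm{Rot}\Big(-\frac{\eta p_i\langle g,e_\phi\rangle}{\|w\|}\Big)w,$$

where $g$ is the cell's gradient. One convex example is a RoPE head with bounded inputs and frozen keys, trained by cross-entropy against target attention distributions.

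**Theorem 3.1 (PA loses exactly one logarithm).** *Fix $p\in(0,1)$, $R>0$ and $0<\eta\le1/L$.*

*(i) If $f$ has a minimizer $x^\star$, additive PA satisfies*

$$F_T\le\frac{p^{-1}\|x^\star\|^2\big(1+\log_+(Lp\eta T)\big)+\|x_0\|^2+2\eta F_0}{2\eta T}. \tag{5}$$

*The same bound holds for finite PA under the minimum-radius and step-size assumptions of Theorem 4.2 of Anonymous (2026).*

*(ii) For either form of PA there is $c>0$ such that, for all large $T$, some instance of radius $R$ has $F_T\ge c\log T/T$. The instance has one cell with multiplier $p$, and its other parameters are not preconditioned.*

Part (i) is proved in Appendix A.3 and part (ii) in Appendix B. The lower bound exploits the fact that $\oint P(w)^{-1}dw$ need not vanish. A cell can therefore absorb a net gradient while returning to its starting point. Each loop adds a constant to the squared norm of the other parameters, and order $\log T$ loops fit within $T$ steps.

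### 3.2 Imposing the Rule on Other Optimizers

**Linear preconditioners.** Let $pI\preceq B_t\preceq I$ be any base preconditioner, and let $\Pi_t$ be the orthogonal projection onto the span of $x_t$. Then

$$P_t=\Pi_t+(I-\Pi_t)B_t(I-\Pi_t) \tag{6}$$

has spectrum in $[p,1]$ and satisfies $P_tx_t=x_t$. Applying it costs one application of $B_t$ and a few inner products. Theorem 2.1, Corollary 2.2 and Eq. (5) then hold. The scale component here comes from the raw gradient, not from the base proposal.

**Sign and orthogonalized updates.** In any finite-dimensional normed space, choose a unit vector $d_t$ with $\langle g_t,d_t\rangle=\|g_t\|_*$. For the maximum norm this is the sign of the gradient. For the spectral norm it is the polar factor, which is the idealized Muon direction without momentum. With $\hat x_t=x_t/\|x_t\|$, and $\hat x_t=0$ at the origin, set

$$x_{t+1}=x_t-\eta\|g_t\|_*d_t-\eta\big(\|g_t\|_*+\langle g_t,\hat x_t\rangle\big)\hat x_t. \tag{7}$$

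**Proposition 3.2 (The scale rule in any norm).** *If $f$ is $L$-smooth in this norm and $\eta\le1/(18L)$, then Eq. (7) satisfies (D) and (S) with $p=s_t=1$ and $K=20\eta$. On instances of radius $R$, its loss is $O(\log T/T)$, with a constant independent of the dimension and the norm.*

The proof is in Appendix A.4.

## 4 How Coupling and Noise Change the Rate

We turn to the third issue of Sec. 1. Both effects are governed by one quantity evaluated at the current weights.

### 4.1 Coupling Between Scale and Turn

Define the *leak* of a preconditioner $P$ at $x$ by

$$\chi(P,x)=\frac{\sqrt{\langle x,Px\rangle\langle x,P^{-1}x\rangle}}{\|x\|^2},\qquad \chi(P,0)=1. \tag{8}$$

By Cauchy–Schwarz, the leak is at least one, with equality exactly when $Px$ is parallel to $x$. By the Kantorovich inequality, $pI\preceq P\preceq I$ implies

$$\chi(P,x)\le\chi_p:=\frac{1+p}{2\sqrt p}.$$

A run has leak at most $\chi$ if $\chi(P_t,x_t)\le\chi$ for all $t$.

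**Theorem 4.1 (The leak determines which exponents survive).** *Let $1\le\chi\le\chi_p$.*

*(i) For each $0<\beta<1/\chi$ there is $\varepsilon=\varepsilon(\beta,\chi)>0$ with the following property. On every $f$, a run with leak at most $\chi$ and $\eta L\le\varepsilon$ has loss $O(T^{-\beta})$ if and only if gradient descent does.*

*(ii) Suppose $\chi>1$ and $\beta>1/\chi$. There are a function $f$ on a Hilbert space with a minimizer, a start $x_0$, and $c>0$ with the following property. Every schedule $\eta_t\in(0,1/L]$ with divergent sum admits a run of leak at most $\chi$ satisfying*

$$F_T\ge c\Big(1+L\sum_{t<T}\eta_t\Big)^{-\beta}\qquad\text{for all }T. \tag{9}$$

*For each $T$, the first $T$ steps can be realized in finite dimension with diagonal $P_t$.*

The proof is in Appendix C. Gradient descent with a constant step has loss $O(1/T)$ on the problem in part (ii). Thus any fixed leak can cost a power of $T$, while uniformly bounded distortion of the turns alone costs a logarithm. The correction in Eq. (6) removes the polynomial loss.

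### 4.2 Stochastic Gradients

Now let

$$x_{t+1}=x_t-\eta_tP_t(g_t+\zeta_t). \tag{10}$$

Conditionally on the past, the noise has mean zero and second moment at most $\sigma^2$. The operator $P_t$ is determined by the past, has spectrum in $[p,1]$, and has leak at most $\chi$.

**Theorem 4.2 (The exact exponent under noise).** *Fix $L,R,\sigma>0$, $p\in(0,1)$ and $1\le\chi\le\chi_p$. Then*

$$\inf_{\eta_0,\dots,\eta_{T-1}\in(0,1/L]}\ \sup\ \mathbb EF_T=T^{-\frac1{1+2\chi}+o(1)}. \tag{11}$$

*The schedule is deterministic. The supremum is over instances of radius $R$, admissible noise and admissible preconditioners.*

The proof is in Appendix D. Scale preservation gives exponent $1/3$, the rate known for stochastic gradient descent when the loss is assumed to be bounded by a multiple of the gradient norm (Fatkhullin et al., 2022). It does not recover the exponent $1/2$ available with a fixed metric (Liu & Zhou, 2024). This lower bound concerns the whole class. We do not determine the stochastic rate of PA itself.

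## 5 Conclusion

On smooth convex losses, the worst-case exponent of a bounded variable preconditioner is set by its action on the current weight vector. With exact gradients, preserving that direction preserves every power law slower than $1/T$, and additive PA pays exactly one logarithm at the endpoint. A leak $\chi$ lowers the worst-case exponent to $1/\chi$ in the small-step limit, and to $1/(1+2\chi)$ under noise.

## A The Scale Rule and Its Consequences

### A.1 Proof of Theorem 2.1

Let $g=\nabla f(x)$. For every $u$, convexity gives $f(x)-\langle g,x\rangle\le f(u)+\|g\|_*\|u\|$. Applying Young's inequality and taking the infimum over $u$ gives

$$f(x)-\langle g,x\rangle-\tfrac\tau2\|g\|_*^2\le M(\tau)\qquad(\tau>0). \tag{A.1}$$

Put $W_t=(A_t+K/2)F_t+\|x_t\|^2/2$, with $A_0=0$. Using (S), then (D) and $s_t\le1$, and finally Eq. (A.1),

$$\begin{aligned}W_{t+1}-W_t&\le A_{t+1}(F_{t+1}-F_t)+\eta s_t\big(F_t-\langle g_t,x_t\rangle\big)\\&\le\eta s_t\Big(F_t-\langle g_t,x_t\rangle-\tfrac{pA_{t+1}}2\|g_t\|_*^2\Big)\\&\le(A_{t+1}-A_t)\,M(pA_{t+1}).\end{aligned}$$

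Since $M$ is nonincreasing, summation gives $W_T\le W_0+A_T\overline M(pA_T)$. Dropping $KF_T/2\ge0$ and dividing by $A_T$ proves Eq. (3).

For any run (1), smoothness and $P_t^2\preceq P_t$ give

$$F_t-F_{t+1}\ge\tfrac\eta2\langle g_t,P_tg_t\rangle,\qquad \|\eta P_tg_t\|^2\le2\eta(F_t-F_{t+1}). \tag{A.2}$$

The first inequality implies (D). If $P_tx_t=s_tx_t$, then $\langle x_t,P_tg_t\rangle=s_t\langle x_t,g_t\rangle$. Expanding $\|x_t-\eta P_tg_t\|^2$ and using the second inequality gives (S) with $K=2\eta$. □

### A.2 Proof of Corollary 2.2

If statement 3 holds, then $\overline M(\tau)=O(\tau^{-\beta})$, because $M$ is bounded and $\beta<1$. Since $A_T\ge p\eta T$, Eq. (3) gives statement 1.

Conversely, suppose any run (1), scale-preserving or not, has $F_T=O(T^{-\beta})$. By Eq. (A.2) and Cauchy–Schwarz,

$$\|x_{2n}-x_n\|\le\sqrt{2\eta nF_n}=O\big(n^{(1-\beta)/2}\big).$$

Summing over powers of two gives $\|x_n\|^2=O(n^{1-\beta})$ for those $n$. Hence $M(n)\le F_n+\|x_n\|^2/(2n)=O(n^{-\beta})$, and monotonicity gives statement 3.

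Gradient descent is itself a scale-preserving run, so statement 2 is also equivalent to statement 3. □

### A.3 Proof of Theorem 3.1(i)

Smoothness gives $f(0)\le L\|x^\star\|^2/2$. Taking $u=0$ and $u=x^\star$ in Eq. (2) yields

$$M(\tau)\le\tfrac12\|x^\star\|^2\min\{L,1/\tau\},\qquad \overline M(\tau)\le\frac{\|x^\star\|^2}{2\tau}\big(1+\log_+(L\tau)\big). \tag{A.3}$$

PA has $P_tx_t=x_t$, so $A_T=\eta T$. Eq. (5) follows for the additive form.

For the finite form, assume that all visited cells have norm at least $r_{\min}>0$ and that $\eta$ is at most the threshold in Eq. (D.5) of Anonymous (2026). Their Eq. (D.6) then states the first inequality of Eq. (A.2), which implies the second. The new length of a cell is $\big|\|w\|-\eta\langle g,e_r\rangle\big|$, which is at most its length after the additive update. Thus $\|x_{t+1}\|\le\|x_t-\eta P_tg_t\|$, and (D) and (S) hold as before. □

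### A.4 Proof of Proposition 3.2

Write $G=\|g_t\|_*$, $r=\|x_t\|$ and $\nu=\langle g_t,\hat x_t\rangle\in[-G,G]$. The step has norm at most $3\eta G$, and

$$\langle g_t,x_t-x_{t+1}\rangle=\eta(G^2+G\nu+\nu^2)\ge\tfrac34\eta G^2.$$

Hence $F_t-F_{t+1}\ge(\tfrac34-\tfrac92L\eta)\eta G^2\ge\eta G^2/2$, which is (D).

If $r\ge\eta(G+\nu)$, the triangle inequality gives $\|x_{t+1}\|\le r-\eta\nu$. Otherwise $\|x_{t+1}\|\le3\eta G$, while $r^2-2\eta r\nu\ge-\eta^2G^2$. In both cases

$$\|x_{t+1}\|^2\le r^2-2\eta r\nu+10\eta^2G^2.$$

This gives (S) with $K=20\eta$. The rate follows from Eqs. (3) and (A.3), which hold in every norm. □

## B The Logarithmic Lower Bound for PA

In the remaining appendices we take $L=1$, by rescaling the loss and the steps. Replacing $f$ by $c^2f(\cdot/c)$, and multiplying the start and the noise by $c$, multiplies all iterates by $c$. This preserves smoothness, the leak and the PA rule. A lower bound therefore only needs a radius and a noise level bounded independently of $T$. Auxiliary symbols are local to each proof.

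### B.1 A loop that deposits norm

We work with $x=(w,y,z)\in\mathbb R^2\times\mathbb R\times L^2(\mathbb R)$, where only $w$ is preconditioned. For $\phi\ge0$, set

$$r(\phi)=2+\cos\phi,\qquad w(\phi)=r(\phi)(\cos\phi,\sin\phi),$$

$$b(\phi)=P(w)^{-1}w'=w'+(p^{-1}-1)\,r\,e_\phi.$$

The second component $b_2$ has mean $\bar b=(p^{-1}-1)/2>0$ over a period. Hence $y(\phi)=\int_0^\phi(\bar b-b_2)$ is periodic.

Let $\vartheta\ge0$ be a tent function supported on $[0,1]$ with unit $L^2$ norm. For a constant $H\ge1$, define

$$z(\phi)=H\int_0^\phi\vartheta(\cdot-a)\,da,\qquad n(\phi)=-\big(b(\phi),y'(\phi),z'(\phi)\big).$$

The functions $x'$ and $n$ are bounded and Lipschitz. The function $z(\phi)$ increases pointwise with $\phi$ and takes values in $[0,H]$. The autocorrelation $k(a)=\langle\vartheta,\vartheta(\cdot-a)\rangle$ is continuous and nonnegative, equals one at zero, and vanishes for $|a|\ge1$. In particular, $\|z(\phi)\|^2\asymp\phi$ for $\phi\ge1$.

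For large $H$ and then large $\Lambda$, the point $x^\star=\Lambda((0,1),1,0)$ satisfies, for all $\psi\ge\phi\ge0$,

$$\begin{gathered}-\langle n(\phi),x'(\phi)\rangle\ge1,\\ \langle n(\phi),x(\phi)-x(\psi)\rangle\ge\min\{\psi-\phi,1\},\\ \langle n(\phi),x(\phi)-x^\star\rangle\ge1.\end{gathered} \tag{B.1}$$

Indeed, the first expression is at least $H^2$. In the second, the $z$ component contributes $H^2\int_0^{\psi-\phi}k$, while the periodic components contribute $O(\min\{\psi-\phi,1\})$ independently of $H$. The third equals

$$\Lambda\bar b-\langle b,w\rangle-yy'-\langle z',z\rangle,$$

and its last three terms are bounded.

### B.2 Sampling the loop

For constants $\lambda,t_0\ge1$ chosen below, put

$$\Delta_t=\frac1{\lambda(t+t_0)},\qquad \phi_t=\sum_{j<t}\Delta_j,\qquad x_t=x(\phi_t),\qquad a_t=\frac{\Delta_t}\eta.$$

Define $g_t$ so that PA sends $x_t$ to $x_{t+1}$. For additive PA, take $g_t=-P_t^{-1}(x_{t+1}-x_t)/\eta$. For finite PA, replace its cell component by

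$$-\eta^{-1}\big[(r(\phi_{t+1})-r(\phi_t))\,e_r+p^{-1}r(\phi_t)\Delta_t\,e_\phi\big].$$

In both cases $g_t=a_tn_t$ with $n_t=n(\phi_t)+O(\Delta_t)$. In this subsection, implied constants depend on the curve, $x^\star$ and $\eta$, but not on $\lambda$ or $t_0$.

Set $\xi_t=x_t-g_t$ and $d_t=\xi_t-\xi_{t+1}$. Since $\|g_t-g_{t+1}\|=O(\lambda\Delta_t^2)$,

$$d_t=-\Delta_tx'(\phi_t)+O(\Delta_t/t_0).$$

Also $\|n_t-n_j\|=O(|\phi_t-\phi_j|)$. Thus there is $C_0\ge1$ such that, for all large $t_0$,

$$\tfrac12\Delta_j\le\langle n_j,d_j\rangle\le C_0\Delta_j,\qquad |\langle n_t-n_j,d_j\rangle|\le C_0|\phi_t-\phi_j|\Delta_j. \tag{B.2}$$

Fix $\delta_0=1/(4C_0)$ and $\lambda=16C_0^2$.

Replacing $n(\phi_t)$ by $n_t$, and the sampled points by the $\xi$'s, changes the last two expressions in Eq. (B.1) by $O(1/t_0)$. This is uniform in time, because the $z$ component of $n_t-n(\phi_t)$ is supported on an interval of length two and $z$ is pointwise bounded. For large $t_0$ we therefore have

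$$\langle n_t,\xi_t-x^\star\rangle\ge\tfrac{\delta_0}2,\qquad \langle n_t,\xi_t-\xi_u\rangle\ge\tfrac{\delta_0}2\quad\text{whenever }\phi_u-\phi_t\ge\delta_0. \tag{B.3}$$

### B.3 Fitting a convex function

Define

$$V_t=\sum_{j\ge t}\langle g_j,d_j\rangle,\qquad \ell_t(\xi)=V_t+\langle g_t,\xi-\xi_t\rangle.$$

Eq. (B.2) gives $a_t/(2\lambda)\le V_t\le2C_0a_t/\lambda=a_t\delta_0/2$. We claim that

$$\ell_t(\xi_u)\le V_u\quad\text{and}\quad\ell_t(x^\star)\le0\qquad\text{for all }t,u. \tag{B.4}$$

Eq. (B.3) proves the second inequality. It also proves the first when $\phi_u-\phi_t\ge\delta_0$. For the remaining cases, note that $j<t$ implies

$$\frac{a_j}{a_t}=1+\frac{t-j}{j+t_0}\ge1+\lambda(\phi_t-\phi_j).$$

If $u<t$, then $V_u-\ell_t(\xi_u)=\sum_{j=u}^{t-1}\langle g_j-g_t,d_j\rangle$. Each term equals

$$(a_j-a_t)\langle n_j,d_j\rangle+a_t\langle n_j-n_t,d_j\rangle\ge a_t\Delta_j(\phi_t-\phi_j)\big(\tfrac\lambda2-C_0\big)\ge0.$$

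If $u>t$ and $\phi_u-\phi_t<\delta_0$, then $V_u-\ell_t(\xi_u)=\sum_{j=t}^{u-1}\langle g_t-g_j,d_j\rangle$. With $\delta=\phi_j-\phi_t$, each term is at least

$$a_t\Delta_j\,\delta\Big(\frac1{2(\lambda^{-1}+\delta)}-C_0\Big)\ge0.$$

This proves Eq. (B.4).

### B.4 Proof of Theorem 3.1(ii)

Given a large $T$, put

$$N=\lfloor\sqrt T\rfloor,\qquad Z=\|z(\phi_N)\|,\qquad e=\big(0,0,z(\phi_N)/Z\big),\qquad \gamma=\frac Z{2\eta T}.$$

Then $Z^2\asymp\log T$. Define

$$V(\xi)=\max\{0,\ \gamma\langle e,\xi\rangle,\ \ell_0(\xi),\dots,\ell_N(\xi)\},\qquad f(x)=\min_\xi\big\{V(\xi)+\tfrac12\|x-\xi\|^2\big\}.$$

Only the span of $z(\phi_0),\dots,z(\phi_{N+1})$ is needed in the last component, so the problem is finite-dimensional. The Moreau envelope $f$ is convex, $1$-smooth and nonnegative, and $f(x^\star)=0$.

For $t\le N$, we have $\gamma\langle e,\xi_t\rangle=O(\log T/T)$, whereas $V_t\ge V_N\asymp T^{-1/2}$. By Eq. (B.4), $\ell_t$ therefore attains the maximum at $\xi_t$. Thus $g_t\in\partial V(\xi_t)$, which gives $\nabla f(x_t)=g_t$. PA follows the prescribed points through step $N$.

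Every gradient of $f$ lies in the convex hull of $0,\gamma e,g_0,\dots,g_N$. The $z$ component of each $g_t$ is pointwise nonpositive, so $\langle\nabla f,e\rangle\le\gamma$ everywhere. The $z$ coordinates take plain gradient steps. Whatever the cell does after step $N$, the PA iterate at time $T$ therefore has inner product with $e$ at least $Z-\eta\gamma T=Z/2$.

Finally, $V\ge\gamma\langle e,\cdot\rangle$ implies $f\ge\gamma\langle e,\cdot\rangle-\gamma^2/2$. Hence

$$F_T\ge\frac{Z^2}{4\eta T}-\frac{Z^2}{8\eta^2T^2}\ge c\,\frac{\log T}T.$$

The points $x_0$ and $x^\star$ do not depend on $T$. □

## C Preconditioners with a Leak

### C.1 One upper bound for exact and noisy gradients

**Lemma C.1.** *Let $0<\beta<1/\chi$, and suppose $M(\tau)\le C_M\tau^{-\beta}$ for all $\tau>0$. There is $\varepsilon=\varepsilon(\beta,\chi)>0$ such that Eq. (10) with a constant step $\eta\le\varepsilon$ satisfies*

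$$\mathbb EF_T\le C\big[(\eta T)^{-\beta}+\sigma^2\eta^2T\big].$$

*The constant $C$ depends only on $\beta,\chi,p,C_M$ and upper bounds for $F_0$ and $\|x_0\|$.*

*Proof.* Choose $\alpha\in(\beta,1/\chi)$ and $\rho\in(0,1)$ with $(\chi-1)/\rho\le1/\alpha-1$. Set $\varepsilon=(1-\rho)/2$.

Fix a step and drop its index. Let

$$X=P^{1/2}x,\qquad Y=P^{-1/2}x,\qquad h=P^{1/2}g,\qquad r=\|x\|.$$

Put $a=\|X\|/\|Y\|\in[p,1]$, with $a=1$ if $x=0$. Then

$$\|X-aY\|^2=2a\big(\|X\|\|Y\|-r^2\big)\le2a(\chi-1)r^2,$$

and consequently

$$\langle x,Pg\rangle\ge a\langle x,g\rangle-\sqrt{2a(\chi-1)}\;r\|h\|. \tag{C.1}$$

Define a clock by $A_0=1$ and $A^+=A+\delta$, where $\delta=\eta a/\alpha$. The value $A^+$ is known before the current noise is drawn. Let $W=AF+r^2/2$. We use smoothness, the bound $\mathbb E_t\|P(g+\zeta)\|^2\le\|h\|^2+\sigma^2$, and $(A^++1)/2\le A^+$ to obtain

$$\mathbb E_tW^+-W\le\delta F-\eta\langle x,Pg\rangle-\eta(1-\eta)A^+\|h\|^2+A^+\eta^2\sigma^2.$$

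Now split $1-\eta\ge\rho+\varepsilon$. Young's inequality gives

$$\sqrt{2a(\chi-1)}\,r\|h\|-\rho A^+\|h\|^2\le a\Big(\frac1\alpha-1\Big)\frac{r^2}{2A}.$$

Since $\|h\|^2\ge p\|g\|^2$ and $a\le1$, Eq. (A.1) gives

$$a\big(F-\langle x,g\rangle\big)-\varepsilon A^+\|h\|^2\le aM(2\varepsilon pA^+).$$

Combining these bounds with Eq. (C.1),

$$\mathbb E_tW^+\le\Big(1+\frac{(1-\alpha)\delta}A\Big)W+\delta M(2\varepsilon pA^+)+A^+\eta^2\sigma^2. \tag{C.2}$$

Let $Q_t=\prod_{j<t}\big(1+(1-\alpha)\delta_j/A_j\big)$. Bernoulli's inequality gives $Q_t\ge A_t^{1-\alpha}$. Since $\delta\le1/\alpha$,

$$\frac\delta A\le\log\frac{A^+}A+\frac1\alpha\Big(\frac1A-\frac1{A^+}\Big),$$

so also $Q_t\le e^{1/\alpha}A_t^{1-\alpha}$.

Put $\bar A=1+\eta T/\alpha$, so that $p\bar A\le A_T\le\bar A$. Divide Eq. (C.2) by $Q_{t+1}$, which is known at time $t$, and sum:

$$\mathbb E\frac{W_T}{Q_T}\le W_0+C\int_1^{\bar A}v^{\alpha-\beta-1}\,dv+\bar A^{\alpha}\eta^2\sigma^2T.$$

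The left side is at least $e^{-1/\alpha}(p\bar A)^\alpha\,\mathbb EF_T$. This proves the lemma. □

*Proof of Theorem 4.1(i).* If gradient descent has loss $O(T^{-\beta})$, Corollary 2.2 and boundedness of $M$ give the hypothesis of Lemma C.1. Apply the lemma with $\sigma=0$. The converse follows from Appendix A.2, whose second paragraph does not use scale preservation. □

### C.2 Proof of Theorem 4.1(ii)

Choose $q\in[p,1)$ with $\chi_q=\chi$. Every operator with spectrum in $[q,1]$ has leak at most $\chi$. Choose $a\in(\sqrt q,1)$ with $2a/(1+a^2)<\beta$, and then $b$ with $q<ba^2<b<1$.

**A two-state chain.** Set

$$(D_1,D_2)=(ba^2,b),\qquad(\gamma_1,\gamma_2)=(1,-a),\qquad(\mu_1,\mu_2)=(1-\epsilon a^2,\ 1+\epsilon a),$$

and define

$$\lambda=\frac{\mu_1^2+\mu_2^2}2,\qquad\nu=\frac{\mu_1\gamma_1+\mu_2\gamma_2}{\gamma_1+\gamma_2}=1-\frac{2\epsilon a^2}{1-a},$$

$$\Lambda=\frac\lambda\nu=1+\epsilon\,\frac{a(1+a^2)}{1-a}+O(\epsilon^2).$$

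As $\epsilon\to0$, the ratio $\log(1/\nu)/\log\Lambda$ tends to $2a/(1+a^2)$. Fix $\epsilon>0$ so small that $\mu_1>0$, $\Lambda>\mu_2$ and $\nu\ge\Lambda^{-\beta}$.

Both numbers $\gamma_l/\Lambda$ lie strictly between $\gamma_2/\mu_2$ and $\gamma_1/\mu_1$. Hence there are $c_{il}>0$ with

$$\sum_ic_{il}=1,\qquad\sum_ic_{il}\frac{\gamma_i}{\mu_i}=\frac{\gamma_l}\Lambda. \tag{C.3}$$

The vectors $(\lambda\sum_lc_{il})_i$ and $(\mu_i^2)_i$ have the same sum and the same inner product with $(\gamma_i/\mu_i)_i$, so they are equal. Thus $\lambda c_{il}/\mu_i^2$ is a transition matrix from $i$ to $l$.

Let $(\omega_k)$ be this Markov chain, with $\omega_0$ uniform. We work in $L^2$ of its path space. For a large constant $\tau_0\ge1$, put

$$\tau_k=\tau_0\Lambda^k,\qquad X_0=1,\qquad X_{k+1}=\mu_{\omega_k}X_k,$$

$$G_k=\frac{\epsilon\gamma_{\omega_k}}{b\tau_k}X_k,\qquad d_k=G_k-G_{k+1}.$$

With $\rho=1+\epsilon a(1-a)$, checking the two states gives

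$$X_{k+1}=X_k-\tau_kD_{\omega_k}G_k=\rho X_k-ab\,\tau_kG_k. \tag{C.4}$$

**The loss.** By induction,

$$\mathbb E\big[X_k^2\mathbf 1_{\omega_k=i}\big]=\frac{\lambda^k}2,\qquad\mathbb E\big[X_{k+1}^2\mathbf 1_{\omega_k=i,\,\omega_{k+1}=l}\big]=\frac{\lambda^{k+1}c_{il}}2.$$

Also

$$d_k=\frac\epsilon{b\tau_k}\Big(\frac{\gamma_{\omega_k}}{\mu_{\omega_k}}-\frac{\gamma_{\omega_{k+1}}}\Lambda\Big)X_{k+1}\ne0.$$

Eq. (C.3) shows that $d_k$ is orthogonal to $X_{k+1}\mathbf 1_{\omega_{k+1}=l}$ for both $l$. By the Markov property, $d_k$ is orthogonal to $X_j$ and $G_j$ for all $j>k$. The $d_k$ are therefore mutually orthogonal. Since $\|G_k\|^2$ is proportional to $(\nu/\Lambda)^k\to0$, we have $G_k=\sum_{j\ge k}d_j$.

Let $u_j(x)=\langle d_j,x\rangle/\|d_j\|^2$. Then

$$u_j(G_k)=\mathbf 1_{j\ge k},\qquad u_j(X_k)=0\ \ (j<k),\qquad u_j(X_k)\ge\frac{ab\tau_k}\rho\ \ (j\ge k). \tag{C.5}$$

The last bound follows from Eq. (C.4) by backward induction on $k$. Define

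$$f(x)=\sum_j\|d_j\|^2H(u_j(x)),$$

where $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. This function is convex, $1$-smooth and minimized at zero.

**The run.** We start at $Y_0$ and visit every point $Y_k=X_{k+1}+G_k$. Each preconditioner is multiplication by a function with values in $[q,1]$. Below, *time* means the sum of the step sizes.

There is a constant $C_1$, independent of $k$ and $\tau_0$, with $|d_k|\le C_1|G_{k+1}|$ pointwise. Fix $\delta\in(0,1)$ with $C_1\delta\le1/2$ and $ab\pm2C_1\delta\in[q,1]$. Put $m_0=3+\log(1/\delta)/(ab)$ and require $ab\tau_0/\rho\ge m_0$.

From $Y_k$ we first move through points

$$X_{k+1}+(1-m)G_{k+1}+u\,d_k,\qquad 0\le m\le m_0,\quad 0\le u\le1,$$

starting at $m=0$ and $u=1$. By Eq. (C.5), the gradient at such a point is $g=G_{k+1}+ud_k$.

- While $u>\delta$, use $P=abI$. This multiplies $u$ by $1-ab\eta_t$.
- Once $u\le\delta$, use $Pg=ab\,g+\delta'd_k$, where $\delta'\in[0,\delta]$ is the largest value that keeps $u\ge0$. Here $|g|\ge|G_{k+1}|/2$ pointwise, so $Pg$ is a pointwise multiple of $g$ by a factor in $[q,1]$. Each such step reduces $u$ by at least $\eta_t\delta$ or makes it zero.

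Every step increases $m$ by $ab\eta_t$. We therefore reach $u=0$ within time $m_0$, and $m\le m_0$ throughout.

The remaining displacement to $Y_{k+1}$ is $-(\tau_{k+1}D_{\omega_{k+1}}-m)G_{k+1}$. At both ends of this segment, $u_j=0$ for $j\le k$ and $u_j\ge1$ for $j>k$. The gradient is thus $G_{k+1}$ along the whole segment. Take consecutive steps of total time $\tau'\in[\tau_{k+1},\tau_{k+1}+1)$ with

$$P=\frac{\tau_{k+1}D_{\omega_{k+1}}-m}{\tau'}.$$

This lies in $[q,1]$ when $\tau_0$ is large, and the run arrives exactly at $Y_{k+1}$.

**The rate.** Given $T$, let $\tau=\sum_{t<T}\eta_t$, and let $k\ge1$ be minimal with $\tau_k\ge\tau$. Then $\Lambda^k\le\Lambda(1+\tau)$, and $Y_k$ is not reached before step $T$. The loss is nonincreasing, and $H(u+1)\ge u$ for $u\ge0$. Therefore

$$F_T\ge f(Y_k)\ge\langle G_{k+1},X_{k+1}\rangle=\frac{\epsilon(1-a)}{2b\tau_0}\,\nu^{k+1}\ge c\,(1+\tau)^{-\beta}.$$

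The first $T$ iterates, gradients and multipliers depend on finitely many of the $\omega_j$. Restrict $f$ to functions of those variables. The gradients along the run are unchanged, and the preconditioners are diagonal in the orthonormal basis of normalized path indicators. □

## D Proof of the Stochastic Rate

### D.1 Upper bound

By Eq. (A.3), instances of radius $R$ satisfy $M(\tau)\le R^2\tau^{-\beta}/2$ for every $\beta\in(0,1)$. For $\beta<1/\chi$, apply Lemma C.1 with $\eta=\varepsilon T^{-(1+\beta)/(2+\beta)}$. This gives $\mathbb EF_T=O(T^{-\beta/(2+\beta)})$ uniformly over the class. Letting $\beta\uparrow1/\chi$ proves the upper bound in Eq. (11).

### D.2 Noise keeps a gradient component large

Take $q=p$ if $\chi=1$. Otherwise take $q\in[p,1)$ with $\chi_q=\chi$. Put $m=(1+q)/2$ and $\delta=(1-q)/2$. Fix a schedule and write $\epsilon_t=m\eta_t\in(0,1]$.

On points $x=(y,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^T$, consider

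$$f(x)=\psi(y)+\tfrac12\|z\|^2,$$

where $\psi$ is convex and $1$-smooth with $|\psi'|\le\gamma$. Start with $z_0=0$. The noise is $\zeta_t=\pm e_t$, with an independent fair sign and a new coordinate $e_t$ of $z$ at each step.

We use $P_t=mI+E_t$, where $E_t$ is symmetric, $\|E_t\|\le\delta$, $E_te_t=0$, and $E_tg_t$ has no $z$ component. Then $S_t=\|z_t\|^2$ is deterministic:

$$S_{t+1}=(1-\epsilon_t)^2S_t+\epsilon_t^2,\qquad S_t\le1.$$

Put $\kappa=(3\gamma/\delta)^2$. Call a step *quiet* if $S_t<\kappa$, and *active* otherwise. We claim that

$$\sum_{t\text{ quiet}}\epsilon_t\le2+7\kappa T. \tag{D.1}$$

Let $\tilde S_t=\min\{S_t,2\kappa\}$. Then

$$S_{t+1}\ge\tilde S_t-4\epsilon_t\kappa+\epsilon_t^2\ge\tilde S_t+\epsilon_t\kappa-7\kappa^2.$$

It follows that $\tilde S_{t+1}-\tilde S_t\ge\kappa\epsilon_t\mathbf 1_{t\text{ quiet}}-7\kappa^2$. Summing proves Eq. (D.1).

On quiet steps we set $E_t=0$. On active steps $\|g_t\|\ge3\gamma/\delta$, and we use the following fact. If $\|v\|\le\delta\|h\|$, there is a symmetric $E$ supported on $\mathrm{span}\{h,v\}$ with $\|E\|\le\delta$ and $Eh=v$. A multiple of a reflection of that span has these properties.

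### D.3 Lower bound for $\chi=1$

Take $\psi'(y)=-\min\{\gamma,(1-y)_+\}$ with $\psi(1)=0$, and start at $x_0=(0,1,0)$. We maintain $0\le y\le1\le w$.

On an active step, let $h$ be the component of $g$ orthogonal to $x$. The gradient has no $w$ component, and $y^2+S_t\le2\le2w^2$. Hence $\|h\|\ge\|g\|/\sqrt3\ge\sqrt3\gamma/\delta$. The vector

$$v=-m\psi'(y)\,(1,-y/w,0)$$

is orthogonal to $x$ and has norm at most $\sqrt2\gamma$. Choose $E_t$ with $E_th=v$ as above. Then $E_tx=0$, $E_te_t=0$ and $E_tg=v$. This step preserves scale, leaves $y$ unchanged, and does not decrease $w$.

A quiet step raises $y$ by at most $\gamma\epsilon_t$ and keeps $y\le1$. By Eq. (D.1), $y_T\le\gamma(2+7\kappa T)$. For $\gamma=cT^{-1/3}$ with $c$ small, this gives $y_T\le1/2$. Therefore

$$F_T\ge\gamma/4=\Omega(T^{-1/3})$$

for every schedule.

### D.4 Lower bound for $\chi>1$

Let $Z=\sum_{t<T}\epsilon_t$. For any $\beta>1/\chi$, extend the schedule by unit steps and apply Theorem 4.1(ii). This gives a noiseless instance with

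$$F_T\ge c(1+Z)^{-\beta}. \tag{D.2}$$

If $Z\ge16$, choose $\gamma$ so that $7\kappa T=Z/8$. Then $\gamma\le1$, and by Eq. (D.1) the quiet steps have total weight at most $Z/4$. Take $\psi'(y)=\min\{\gamma,y_+\}$ with $\psi(0)=0$, and start at $x_0=(1,0,0)$.

On active steps choose $E_tg_t=(-m(\psi'(y)+\gamma),0,0)$, which has norm at most $2\gamma\le\delta\|g_t\|$. The spectrum of $P_t$ lies in $[q,1]$, so its leak is at most $\chi$. Active steps raise $y$ by $\gamma\epsilon_t$, and quiet steps lower it by at most that amount. Hence $y_T\ge1+\gamma Z/2$, and

$$F_T\ge\gamma^2Z/2=c'Z^2/T. \tag{D.3}$$

Use Eq. (D.2) when $Z\le16\,T^{1/(2+\beta)}$ and Eq. (D.3) otherwise. Every schedule then has worst-case loss $\Omega(T^{-\beta/(2+\beta)})$. Letting $\beta\downarrow1/\chi$ completes the proof of Theorem 4.2. □
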